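# Hereditary Coresets for $(k,\ell)$-Median Clustering under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one small sample of a set of polygonal curves can be reweighted into a coreset for all of its substantial subsets. The input consists of $n$ curves in $\mathbb R^d$ with at most $m$ vertices each, to be clustered by $k$ median curves with at most $\ell$ vertices each under the Fréchet distance. We select
$$O\big(\varepsilon^{-2}\eta^{-1}\log(2/\eta)\cdot kd\ell\log(2kd\ell m/(\varepsilon\eta))\big)$$
input curves. Every subset whose optimal cost is at least an $\eta$-fraction of that of the input then has an $\varepsilon$-coreset supported on these curves. For fixed $d$, $\ell\ge4$ and large $m$, this size is optimal up to a constant factor, simultaneously in $k,\ell,m,\varepsilon$ and $\eta$. We also obtain size $\tilde O(\varepsilon^{-2}\eta^{-1}k\mathcal D)$ for every generalized $k$-median problem whose metric balls have VC dimension $\mathcal D$. The weights cannot be additive in the subset: any additive rule needs $\Omega(m)$ curves where $O(\log m)$ otherwise suffice.

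## 1 Introduction

A large data set is rarely analyzed only as a whole. An analyst restricts a collection of trajectories to one season or one type of vehicle, and a recursive algorithm restricts it to the curves it has not yet served. An $\varepsilon$-coreset is a small weighted set that approximates the cost of every solution on the full input, but it promises nothing about such parts.

We study this issue for $(k,\ell)$-median clustering. Here we look for $k$ curves with at most $\ell$ vertices each that minimize the sum of the Fréchet distances from the input curves to their nearest centers. Buchin and Rohde [7] constructed coresets for this problem and used them to accelerate a $(1,\ell)$-median algorithm. They explain that they could not do the same for the recursive schemes in [6, 11], which evaluate candidates on subsets of the input. That would require a coreset for each subset, which they consider impractical.

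Their remark suggests a question that seems not to have been studied: *how many curves do the coresets of all subsets need together?* The subsets are arbitrary and may be chosen after the curves have been selected. In particular, a subset may avoid the selection altogether, and must then be represented by curves that do not belong to it.

In this work we determine this number. It is independent of $n$ and logarithmic in $m$.

### 1.1 Related Work

Driemel et al. [11] introduced $(k,\ell)$-median clustering. For constant $k,\ell,d$, Buchin and Rohde [7] obtained coresets of size $O(\varepsilon^{-2}\log m\log n)$ from a theorem on metric spaces whose balls have bounded VC dimension $\mathcal D$. Braverman et al. [4] removed the dependence on $n$. Cohen-Addad et al. [9] proved the bounds $\tilde O(\varepsilon^{-2}k\mathcal D)$ in general and $\tilde O(\varepsilon^{-2}kd\ell\log m)$ for curves, where $\tilde O$ hides polylogarithmic factors. Munteanu et al. [18] gave the dimension-free bound $\tilde O(\varepsilon^{-3}k\ell^2\log^2m)$. Each of these results concerns a single set.

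Subsets have been handled in low-dimensional Euclidean space. Har-Peled and Mazumdar [16] move the points to $O(k\varepsilon^{-d}\log n)$ representatives, which summarizes every subset as well. Theorem 4 shows that for curves this approach is exponentially worse than ours. Data structures for range-clustering [1, 19] store the whole input and treat subsets cut out by boxes.

We use several known ideas. Measuring the cost of a point relative to a nearby center of an approximate solution goes back to [10, 12]. Prabhu et al. [20] combine this with linear programming duality for capacitated clustering, where the constraints vary and the data set is fixed. Obtaining weights from the minimax theorem is familiar from proofs of the dense model theorem [14, 21]. The sparsification in Lemma 2 adapts the margin analysis of Schapire et al. [22].

Lemma 6 builds on the lower bounds for boosting by Grønlund et al. [15], which combine random hypotheses with a coupon collector argument. We pass from random samples to all small sets by a union bound, as is done for $\varepsilon$-nets in [17]. Zigzag gadgets are standard in lower bounds for the Fréchet distance, see for example [5, 11].

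### 1.2 Our Contributions

Let $\operatorname{opt}(U)$ be the optimal clustering cost of $U$. We call $S\subseteq T$ a *hereditary $(\eta,\varepsilon)$-coreset* of $T$ if for every $U\subseteq T$ there are weights $w_U\colon S\to\mathbb R_{\ge0}$ such that all center sets $C$ satisfy
$$|\operatorname{cost}(U,C)-\operatorname{cost}_{w_U}(S,C)|\le\varepsilon\cdot\max\{\operatorname{cost}(U,C),\ \eta\operatorname{opt}(T)\}.\tag{I}$$
Thus $(S,w_U)$ is an ordinary $\varepsilon$-coreset of $U$ whenever $\operatorname{opt}(U)\ge\eta\operatorname{opt}(T)$. All other subsets incur an additional error of at most $\varepsilon\eta\operatorname{opt}(T)$. Throughout, $\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$.

**Theorem 1.** *Every finite set of polygonal curves in $\mathbb R^d$ of complexity at most $m$ has a hereditary $(\eta,\varepsilon)$-coreset for $(k,\ell)$-median clustering of size*
$$O\left(\frac{\log(2/\eta)}{\varepsilon^2\eta}\cdot kd\ell\log\frac{2kd\ell m}{\varepsilon\eta}\right).$$
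*For constant $k,\ell,d$, the set and the weights of any given subset can be computed in randomized polynomial time.*

Already for $\eta=1$ and $U=T$ this sharpens the bound for curves in [9]: the hidden polylogarithmic factors are replaced by a term added to $\log m$. For fixed $d$ and $m\ge(k\ell/(\varepsilon\eta))^c$, the next theorem matches Theorem 1, including the factor $\log(1/\eta)$.

**Theorem 2.** *There is a constant $c$ such that the following holds for all $k,d\ge1$, $\ell\ge4$, $\varepsilon\le1/50$, $\eta\le1/16$ and $m\ge(\ell/(\varepsilon\eta))^c$. There is a set of curves in $\mathbb R^d$ of complexity at most $m$ whose hereditary $(\eta,\varepsilon)$-coresets all have size*
$$\Omega\left(\frac{\log(1/\eta)}{\varepsilon^2\eta}\cdot k\ell\log m\right).$$

Our method also applies under the general hypothesis of [7]. It extends the general $k$-median bound of [9] from one set to all of its subsets.

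**Theorem 3.** *If the open balls of a generalized $k$-median problem have VC dimension at most $\mathcal D$, where $\mathcal D\ge1$, then every input has a hereditary $(\eta,\varepsilon)$-coreset of size $O\big(\varepsilon^{-2}\eta^{-1}k\mathcal D\log^4(2k\mathcal D/(\varepsilon\eta))\big)$.*

There are two obvious ways to obtain weights for $U$. One is to restrict fixed weights to $S\cap U$, and the other is to move each curve of $U$ to a representative. Both are *additive*, meaning that $w_U=\sum_{\tau\in U}w_\tau$ for fixed vectors $w_\tau\in\mathbb R^S$.

**Theorem 4.** *Let $k=\eta=1$, $\ell\ge4$, $m\ge4\ell$ and $\varepsilon\le1/128$. There is a set of curves of complexity at most $m$ for which additive weights satisfying (I) require $|S|=\Omega(m)$. This holds even if $S$ may contain arbitrary curves and the weights may be negative.*

Theorem 1 will follow from Theorems 8 and 9, and Theorem 3 from Theorem 6.

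### 1.3 Organization

Section 2 treats metric spaces. It describes the sample (Section 2.1), constructs the weights (Section 2.2) and applies this to bounded VC dimension (Section 2.3). Section 3 gives the sharper bound and the running times for the Fréchet distance. Section 4 proves Theorems 2 and 4.

## 2 Hereditary Coresets for Generalized $k$-Median Clustering in Metric Spaces

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\mathbb 1(\cdot)$ for an indicator. As in [7], $(X,\rho)$ is a metric space, the input is a finite non-empty subset $T$ of a set $Y\subseteq X$, and centers come from a set $Z\subseteq X$. Balls are subsets of $Y$ with centers in $Z$.

**Definition 1.** A *center set* is a non-empty $C\subseteq Z$ with $|C|\le k$. For any finite non-empty $C\subseteq X$, let $\rho(\tau,C)=\min_{c\in C}\rho(\tau,c)$ and
$$\operatorname{cost}(U,C)=\sum_{\tau\in U}\rho(\tau,C),\qquad\operatorname{cost}_w(S,C)=\sum_{s\in S}w(s)\rho(s,C).$$
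The infimum of $\operatorname{cost}(U,C)$ over all center sets is $\operatorname{opt}(U)$.

The *traces* of a set family on a finite set are its intersections with that set. By Sauer's lemma, a family of VC dimension $\mathcal D$ has at most $(N+1)^{\mathcal D}$ traces on $N$ points. We also need the relative deviation inequality of Vapnik and Chervonenkis.

**Theorem 5 (see [3]).** *Let $P$ be a distribution on a finite set, and let $P_N$ be the empirical distribution of $N$ independent draws. Let $\mathcal R$ be a family with at most $\Pi$ traces on any $2N$ points. For $a>0$,*
$$\Pr\big[\exists Q\in\mathcal R:\ P(Q)-P_N(Q)>a\sqrt{P(Q)}\big]\le4\Pi e^{-Na^2/4}.$$
*In particular, the probability that some $Q\in\mathcal R$ has $P(Q)>x$ and $P_N(Q)\le P(Q)/2$ is at most $4\Pi e^{-Nx/16}$.*

### 2.1 Sampling and Anchors

The algorithm receives an approximate solution $\hat C$ and a sample size $N$. It assigns no weights.

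> **Algorithm 1.** Hereditary-Coreset$(T,\hat C,N)$
> 1. $A\gets$ a nearest element of $T$ for each $c\in\hat C$
> 2. $\Delta\gets\operatorname{cost}(T,A)$; if $\Delta=0$, return $A$
> 3. $P(\tau)\gets\rho(\tau,A)/\Delta$ for $\tau\in T$
> 4. $R_1,R_2\gets$ two independent samples of $N$ independent draws from $P$
> 5. return $S=A\cup R_1\cup R_2$

The case $\Delta=0$ is trivial, so assume $\Delta>0$. Let $\alpha\ge1$ satisfy $\Delta\le\alpha\operatorname{opt}(T)$, and put $p=\eta/\alpha$. Then $p\Delta\le\eta\operatorname{opt}(T)$. The triangle inequality gives $\Delta\le2\operatorname{cost}(T,\hat C)$. Since there are only finitely many possible sets $A$, some $\hat C$ allows $\alpha=2$.

The cost of a subset with respect to $A$ may be far above its own optimum. We therefore let each subset add $k$ points of $R_1$ to $A$.

**Definition 2.** An *anchor set* is a set $B=A\cup B'$ with $B'\subseteq R_1$ and $|B'|\le k$. Given $B$, let $b(\tau)$ be a fixed nearest element of $B$ to $\tau$. Let $r(\tau)=\rho(\tau,B)$, $V_b=\{\tau\in T: b(\tau)=b\}$ and $T_B=\{\tau\in T:r(\tau)>0\}$. For a center set $C$, let
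$$e_C(\tau)=\rho(\tau,C)-\rho(b(\tau),C).$$

There are at most $(N+1)^k$ anchor sets, and $|e_C(\tau)|\le r(\tau)\le\Delta P(\tau)$. If $w$ gives total weight $|U\cap V_b|$ to each cell $V_b$, then the anchor terms cancel:
$$\operatorname{cost}(U,C)-\operatorname{cost}_w(S,C)=\sum_{\tau\in U}e_C(\tau)-\sum_{s\in S}w(s)e_C(s).\tag{II}$$

We will express $e_C/r$, exactly or approximately, through averages of simple functions. For now, fix $H\ge1$. Suppose that for each possible anchor set $B$ we are given a finite class $G_B=-G_B$ of functions $T_B\to[-H,H]$.

**Definition 3.** A *test* for $B$ is a pair $(\mu,\beta)$, where $\mu$ is a distribution on $G_B$ and $\beta\in\mathbb R^B_{\ge0}$, such that
$$\mathrm E_{g\sim\mu}[g(\tau)^2]\le1+H\beta_{b(\tau)}/r(\tau)\qquad\text{for all }\tau\in T_B.$$
Its *mean* is the function $h=\mathrm E_{g\sim\mu}[g]$.

The tests for $B$ form a convex set. Let $J=\lceil\log_2(H/\varepsilon)\rceil$. In Lemmas 1–3 we assume that $N$ and a number $L$ satisfy the following two conditions.

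**(C1)** Each of the following is at most $e^L$:

- the number of restrictions of any $G_B$ to any $2N$ points;
- the number of traces of unions of at most $k$ open balls on any $2N$ points of $T$;
- the number $8J(2N+1)^{3k+1}/\delta$.

**(C2)** For a sufficiently large absolute constant $c_0$,
$$N\ge c_0\,\frac Lp\left(\frac{\log(2/p)}{\varepsilon^2}+\frac{HJ\,(J+\log(2/p))}{\varepsilon}\right).$$

For $0\le j<J$ define
$$\theta_j=2^j\varepsilon,\qquad p_j=\frac p2\Big(3^{-j}+\frac{2^{-j}}J\Big),\qquad t_j=\Big\lceil8\Big(\frac1{\theta_j^2}+\frac H{\theta_j}\Big)\ln\frac{16}{p_j}\Big\rceil.$$
Then $\theta_j<H$, $p_j\le p$ and $\sum_j\theta_jp_j\le2\varepsilon p$. Moreover,
$$\frac1{\theta_j^2p_j}\le\frac{2(3/4)^j}{\varepsilon^2p},\qquad\frac H{\theta_jp_j}\le\frac{2HJ}{\varepsilon p},\qquad\ln\frac{16}{p_j}\le\ln\frac{32}p+j\ln3.$$
Hence (C2) implies
$$Np_j\ge64Lt_j\qquad\text{for all }0\le j<J.\tag{III}$$

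**Lemma 1.** *With probability at least $1-\delta/2$, every $U\subseteq T$ has an anchor set $B$ with $\operatorname{cost}(U,B)\le2\operatorname{opt}(U)+p\Delta$.*

*Proof.* By Theorem 5 and (III), except with probability $4e^{L-Np/16}\le4e^{-3L}\le\delta/2$, the sample $R_1$ meets every union of at most $k$ open balls that has $P$-measure greater than $p$.

Let $C$ be a center set. For $c\in C$ let $b_c$ be a nearest point of $R_1$, and put $B=A\cup\{b_c:c\in C\}$. Let $Q$ be the union of the open balls of radius $\rho(c,b_c)$ around the points $c\in C$. It avoids $R_1$, so $P(Q)\le p$. The elements of $U\cap Q$ therefore contribute at most $p\Delta$ to $\operatorname{cost}(U,B)$.

If $\tau\notin Q$ has nearest center $c$, then $\rho(\tau,b_c)\le\rho(\tau,c)+\rho(c,b_c)\le2\rho(\tau,c)$. Thus the best anchor set has cost at most $2\operatorname{cost}(U,C)+p\Delta$ for every $C$. ∎

### 2.2 Weights by Duality

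If some subset had no good weights, duality would give a test that is small on the sample and large on that subset. The next lemma excludes such tests. Its statement does not mention subsets, so no union bound over them is needed.

**Lemma 2.** *With probability at least $1-\delta/2$, the following holds for every anchor set $B$, every test $(\mu,\beta)$ with mean $h$, and all $v\ge0$ and $\lambda\in\mathbb R^B_{\ge0}$. If*
$$h(s)\le v+\lambda_{b(s)}/r(s)\qquad\text{for all }s\in R_2\cap T_B,\tag{IV}$$
*then the function $\psi(\tau)=h(\tau)-v-(\lambda_{b(\tau)}+2\beta_{b(\tau)})/r(\tau)$ satisfies*
$$\sum_{\tau\in T_B}P(\tau)\,(\psi(\tau)-\varepsilon)_+\le2\varepsilon p.$$

*Proof.* Condition on $R_1$, and let $P_N$ be the empirical distribution of $R_2$. For an anchor set $B$ and $0\le j<J$, consider all ranges
$$\{\tau\in T_B:\ \hat h(\tau)>v'+\lambda'_{b(\tau)}/r(\tau)\},$$
where $\hat h$ is an average of $t_j$ members of $G_B$, $v'\in\mathbb R$ and $\lambda'\in\mathbb R^B$. On $2N$ points there are at most $e^{t_jL}$ restrictions of $\hat h$. For each of them, the trace is determined by $2N$ affine inequalities in at most $2k+1$ variables. So there are at most $e^{t_jL}(2N+1)^{2k+1}$ traces.

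Call such a range $Q$ *bad* if $P(Q)>p_j/2$ and $P_N(Q)\le P(Q)/2$. By Theorem 5, (III) and (C1), a bad range exists for some $B$ and $j$ with probability at most
$$(N+1)^k\sum_{j<J}4(2N+1)^{2k+1}e^{t_jL-Np_j/32}\le4J(2N+1)^{3k+1}e^{-L}\le\delta/2.$$

Assume that no range is bad, and let (IV) hold. We claim that $W=\{\tau\in T_B:\psi(\tau)>\theta_j\}$ satisfies $P(W)\le p_j$ for each $j$. Suppose not. Let $\hat h$ be the average of $t_j$ independent draws from $\mu$, and put
$$a(\tau)=\frac{\theta_j}2+\frac{\beta_{b(\tau)}}{r(\tau)},\qquad Q=\Big\{\tau\in T_B:\ \hat h(\tau)>v+\frac{\lambda_{b(\tau)}}{r(\tau)}+a(\tau)\Big\}.$$
This is one of the ranges above.

Fix $\tau$ and write $a=a(\tau)$. A single draw differs from $h(\tau)$ by at most $2H$ and has variance at most $1+Ha$. By Bernstein's inequality, each of the events $\hat h(\tau)-h(\tau)>a$ and $h(\tau)-\hat h(\tau)>a$ has probability at most
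$$\exp\Big(-\frac{t_ja^2}{2+4Ha}\Big)\le\exp\Big(-\frac{t_j\theta_j^2}{8+8H\theta_j}\Big)\le\frac{p_j}{16}.$$

By (IV), a point of $R_2$ lies in $Q$ only if the first event occurs. A point of $W$ lies outside $Q$ only if the second occurs. Therefore $\mathrm E[P_N(Q)]\le p_j/16$ and $\mathrm E[P(W\setminus Q)]\le P(W)/16$. By Markov's inequality, some outcome has $P_N(Q)<p_j/4$ and $P(Q)>P(W)/2>p_j/2$. This range is bad, which proves the claim.

Finally, $\psi\le H\le2^J\varepsilon$. The sum in the lemma thus equals
$$\int_\varepsilon^{2^J\varepsilon}P(\psi>\theta)\,\mathrm d\theta\le\sum_{j<J}\theta_jp_j\le2\varepsilon p.\qquad∎$$

**Lemma 3.** *With probability at least $1-\delta$, the following holds for every $U\subseteq T$. Let $B$ be an anchor set minimizing $M=\operatorname{cost}(U,B)$, and let $n_b=|U\cap V_b|$. Then $M\le2\operatorname{opt}(U)+p\Delta$. Furthermore, there is $w\colon S\to\mathbb R_{\ge0}$ that gives total weight $n_b$ to each $V_b$, satisfies $\sum_sw(s)r(s)\le M$, and satisfies*
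$$\Big|\sum_{\tau\in U\cap T_B}r(\tau)h(\tau)-\sum_{s\in S\cap T_B}w(s)r(s)h(s)\Big|\le\varepsilon M+2\varepsilon p\Delta+2\sum_{b\in B}n_b\beta_b\tag{V}$$
*for every test $(\mu,\beta)$ with mean $h$.*

*Proof.* Assume the conclusions of Lemmas 1 and 2. The bound on $M$ is Lemma 1. Put $R=R_2\cap T_B$ and consider the non-empty compact polytope
$$K=\Big\{w\in\mathbb R^R_{\ge0}:\ \sum_{s\in R}w(s)r(s)\le M,\quad\sum_{s\in R\cap V_b}w(s)\le n_b\ \text{ for all }b\in B\Big\}.$$

Fix a test. By linear programming duality,
$$\max_{w\in K}\sum_{s\in R}w(s)r(s)h(s)=vM+\sum_bn_b\lambda_b$$
for some $v\ge0$ and $\lambda\ge0$ that satisfy the dual constraints, which are exactly (IV). Lemma 2 and $r\le\Delta P$ give
$$\sum_{\tau\in U\cap T_B}r(\tau)h(\tau)\le(v+\varepsilon)M+\sum_bn_b(\lambda_b+2\beta_b)+2\varepsilon p\Delta.$$
So for each test there is $w\in K$ with
$$\sum_{\tau\in U\cap T_B}r(\tau)h(\tau)-\sum_{s\in R}w(s)r(s)h(s)-2\sum_bn_b\beta_b\le\varepsilon M+2\varepsilon p\Delta.$$

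The left side is affine in $w$ and affine in $(\mu,\beta)$. Both range over convex sets, and $K$ is compact. By the minimax theorem [23], a single $w\in K$ satisfies this inequality for all tests. Since $G_B=-G_B$, this yields (V).

Finally, put the missing weight $n_b-\sum_{s\in R\cap V_b}w(s)\ge0$ on the anchor $b$, and weight zero on the rest of $S$. As $r(b)=0$, the other properties are unaffected. ∎

### 2.3 Bounded VC Dimension

We now choose the classes $G_B$. The difficulty is that one center may serve all cells, each at a different distance. Counting balls separately for each cell would make $L$ quadratic in $k$. We instead round all distances to one randomly shifted geometric grid, and let $\beta$ pay for the variance this creates.

When solving (C1) and (C2) for $N$, we use that for $a\ge1$ the inequality $N\ge a\ln N+a'$ holds once $N\ge2a\ln(2a)+2a'$.

**Theorem 6.** *Suppose the open balls have VC dimension at most $\mathcal D$, where $\mathcal D\ge1$. For a suitable*
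$$N=O\Big(\frac{\alpha\,(k\mathcal D+\log(1/\delta))}{\varepsilon^2\eta}\log^4\frac{2\alpha k\mathcal D}{\varepsilon\eta}\Big),$$
*Algorithm 1 returns a hereditary $(\eta,\varepsilon)$-coreset with probability at least $1-\delta$.*

*Proof.* Assume $\varepsilon\le1/2$, put $H=2/\varepsilon$, and fix $B$. For $c\in Z$ let $b_c$ be a nearest anchor and $x_c=\rho(c,b_c)$. For $\tau\in T$ define
$$\tilde\rho(\tau,c)=\begin{cases}\rho(\tau,b_c)&\text{if }\rho(\tau,b_c)>x_c/\varepsilon,\\ \max\{\rho(\tau,c),\varepsilon x_c\}&\text{otherwise.}\end{cases}$$
In the first case this differs from $\rho(\tau,c)$ by at most $x_c\le2\varepsilon\rho(\tau,c)$. In the second it differs by at most $\varepsilon x_c\le\varepsilon(\rho(\tau,c)+r(\tau))$. Taking minima over $c\in C$ gives
$$|\tilde\rho(\tau,C)-\rho(\tau,C)|\le2\varepsilon(\rho(\tau,C)+r(\tau)).\tag{VI}$$

Let $C$ be a center set, $y\in[1,2)$ and $\tau\in T_B$. Abbreviate
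$$r=r(\tau),\quad b=b(\tau),\quad z=\rho(b,C)/r,\quad u=\tilde\rho(\tau,C),\quad u'=\tilde\rho(b,C).$$
Set $g_{C,y}(\tau)=0$ if $z>1/\varepsilon$, and otherwise
$$g_{C,y}(\tau)=\frac1{7r}\sum_{i\in\mathbb Z:\ 2^i\ge\varepsilon r}2^i\big(\mathbb 1(u>2^iy)-\mathbb 1(u'>2^iy)\big).$$
Let $G_B$ consist of all functions $\pm g_{C,y}$.

Given $C$, let $\mu$ be the distribution of $g_{C,y}$ for uniform $y$, and let $\beta_b=\varepsilon\rho(b,C)$. We claim that $|g_{C,y}|\le H$, that $(\mu,\beta)$ is a test, and that its mean satisfies
$$|e_C(\tau)-7r\,h(\tau)|\le6\varepsilon\,(r+\rho(b,C)).\tag{VII}$$

At points with $z>1/\varepsilon$ all three claims are immediate, since $|e_C(\tau)|\le r<\varepsilon\rho(b,C)$. At all other points, (VI) applied to $\tau$ and to $b$ gives
$$|u-u'-e_C(\tau)|\le4\varepsilon(1+z)r\le6r,\qquad|u-u'|\le7r,\qquad u,u'\le3(1+z)r.$$
Only levels with $2^i<\max\{u,u'\}$ contribute to the sum, so $|g_{C,y}(\tau)|\le1+z\le H$.

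The expectation of $2^i\,\mathbb 1(u>2^iy)$ is the length of $[2^i,2^{i+1})\cap[0,u)$. Hence
$$7r\,h(\tau)=\max\{u,x_0\}-\max\{u',x_0\},$$
where $x_0<2\varepsilon r$ is the smallest power of two that is at least $\varepsilon r$. This proves (VII) and $|h(\tau)|\le1$. Every non-zero value of $g_{C,y}(\tau)$ has the sign of $u-u'$, so
$$\mathrm E[g_{C,y}(\tau)^2]\le(1+z)|h(\tau)|\le1+H\beta_b/r.$$
This proves the claims.

By Lemma 4 below, (C1) holds with $L=O(k\mathcal D\log(2/\varepsilon)\log N+\log(1/\delta))$. As $J=O(\log(2/\varepsilon))$, some $N$ of the stated order satisfies (C2).

Now take $U$, $B$ and $w$ as in Lemma 3, and put $\Gamma=\sum_bn_b\rho(b,C)\le\operatorname{cost}(U,C)+M$. By (II), (V) and (VII), the error for $C$ is at most
$$\begin{aligned}7(\varepsilon M+2\varepsilon p\Delta+2\varepsilon\Gamma)+12\varepsilon(M+\Gamma)&\le\varepsilon\,(45M+26\operatorname{cost}(U,C)+14p\Delta)\\&\le\varepsilon\,(116\operatorname{cost}(U,C)+59\eta\operatorname{opt}(T)).\end{aligned}$$
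Replacing $\varepsilon$ by $\varepsilon/175$ gives (I). ∎

**Lemma 4.** *For $N\ge k+1/\varepsilon$, the class $G_B$ above has at most $\exp(O(k\mathcal D\log(2/\varepsilon)\log N))$ restrictions to any set of at most $2N$ points. In particular, it is finite.*

*Proof.* Within one cell, the condition $z>1/\varepsilon$ is a threshold on $r$. So there are at most $(2N+1)^{2k}$ possibilities for the set of points where it holds.

At any other point $\tau$, only levels with $\varepsilon r(\tau)\le2^i\le5r(\tau)/\varepsilon$ can contribute. For all given points $\tau$ and all their levels $i$ in this range, collect the pairs $(\tau,i)$ and $(b(\tau),i)$. There are $O(N\log(2/\varepsilon))$ pairs. The restriction of $g_{C,y}$ is determined once we also know, for each $c\in C$, which pairs $(\sigma,i)$ satisfy $\tilde\rho(\sigma,c)\le2^iy$.

For a single $c$, the following data decide this.

- The anchor $b_c$, and the position of $x_c/\varepsilon$ among the numbers $\rho(\sigma,b_c)$. These determine which case defines $\tilde\rho(\sigma,c)$.
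- The position of $y$ among the numbers $2^{-i}\rho(\sigma,b_c)$. This decides all pairs in the first case.
- The positions of $\varepsilon x_c/y$ and $(1+1/\varepsilon)x_c/y$ among the numbers $2^i$. In the second case $\tilde\rho(\sigma,c)\in[\varepsilon x_c,(1+1/\varepsilon)x_c]$, so these decide all but $O(\log(2/\varepsilon))$ levels.
- For each remaining level, the trace of the closed ball of radius $2^iy$ around $c$ on the at most $4N$ points $\sigma$.

On a finite set, the trace of a closed ball is also the trace of an open ball. So the last item has $(4N+1)^{O(\mathcal D\log(2/\varepsilon))}$ possibilities, and the others have $N^{O(1)}$. Taking the $k$-th power proves the lemma. ∎

## 3 Hereditary Coresets for $(k,\ell)$-Median Clustering under the Fréchet Distance

**Definition 4.** A *polygonal curve* $\tau\colon[0,1]\to\mathbb R^d$ joins a finite sequence of vertices by line segments. Consecutive vertices may be collinear. The *Fréchet distance* is
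$$d_F(\sigma,\tau)=\inf_\phi\max_{t\in[0,1]}\|\sigma(t)-\tau(\phi(t))\|,$$
where $\phi$ ranges over the increasing homeomorphisms of $[0,1]$. We identify curves at distance zero and write $\mathbb X^d_m$ for the curves of *complexity* (number of vertices) at most $m$.

The $(k,\ell)$-median problem is the case $Y=\mathbb X^d_m$, $Z=\mathbb X^d_\ell$ and $\rho=d_F$. For it we can avoid the rounding of Section 2.3 by using an algebraic description of the distance.

**Theorem 7 ([8, Corollary 3.1 and Theorem 2.1]).**

1. *Let $\tau$ have $m$ vertices. There are $O(\ell m(\ell+m))$ polynomials of constant degree, in the coordinates of a curve $\sigma$ with $\ell$ vertices and in a real number $x$, from whose signs one can decide in polynomial time whether $d_F(\tau,\sigma)\le x$.*
2. *Any $s$ polynomials of constant degree in $\omega$ variables realize $O(s)^\omega$ sign vectors, and these can be listed in time $(2s)^{O(\omega)}$.*

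We apply this separately to each choice of the number and the complexities of the centers. We add the squared edge lengths to the polynomials in order to exclude degenerate edges. If one of the two curves is a point, their distance is a largest vertex distance, and the first statement is immediate.

**Theorem 8.** *Let $T\subset\mathbb X^d_m$ consist of $n$ curves, and let $\alpha=O(1)$. For a suitable*
$$N=O\left(\frac{\log(2/\eta)}{\varepsilon^2\eta}\Big(kd\ell\log\frac{2kd\ell m}{\varepsilon\eta}+\log\frac1\delta\Big)\right),$$
*Algorithm 1 returns a hereditary $(\eta,\varepsilon)$-coreset with probability at least $1-\delta$. The error in (I) is even at most $\varepsilon\max\{\operatorname{opt}(U),\eta\operatorname{opt}(T)\}$, for every center set.*

*For constant $k,\ell,d$, the running time, including the computation of $\hat C$, is $O(nm\log m\log(1/\delta)+nm^3\log m+N)$.*

*Proof.* Put $H=1$. For a center set $C$, a vector $x\in\mathbb R^B$ and $y\in\mathbb R$, define
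$$g_{C,x,y}(\tau)=\begin{cases}1&\text{if }d_F(\tau,C)>x_{b(\tau)}+y\,r(\tau),\\-1&\text{otherwise.}\end{cases}$$
Let $G_B$ consist of these functions and their negatives. Then $(\mu,0)$ is a test for every $\mu$.

By Theorem 7, a restriction to $2N$ curves is determined by the signs of $O(Nk\ell m(\ell+m))$ polynomials of constant degree in at most $kd\ell+2k+1$ variables. The same holds for traces of unions of $k$ balls. So (C1) holds with
$$L=O(kd\ell\log(k\ell mN)+\log(1/\delta))$$
once $N\ge1/\varepsilon$. Since $J^2=O(1/\varepsilon)$, condition (C2) only requires $N=\Omega(L\varepsilon^{-2}p^{-1}\log(2/p))$. This holds for some $N$ of the stated order.

Given $C$, set $x_b=d_F(b,C)$ and draw $y$ uniformly from $[-1,1]$. Since $|e_C|\le r$, the mean of $g_{C,x,y}$ is exactly $e_C/r$. By (II) and Lemma 3, the error is at most
$$\varepsilon M+2\varepsilon p\Delta\le2\varepsilon\operatorname{opt}(U)+3\varepsilon\eta\operatorname{opt}(T).$$
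We replace $\varepsilon$ by $\varepsilon/14$, which leaves room for Theorem 9.

For $\hat C$ we use [7, Algorithm 1]. With probability at least $1-\delta$, it returns a $109$-approximate solution in time $O(nm\log m\log(1/\delta)+nm^3\log m)$. This allows $\alpha=218$, and we halve $\delta$ to account for both failure events. The rest consists of the sampling and $O(n)$ distance computations. Those involving $\hat C$ take time $O(m\log m)$ each, and those involving $A$ take time $O(m^2\log m)$ each [2]. ∎

Next we compute the weights. Algorithm 2 uses the polytope $K$ from Lemma 3 and the class $G_B$ from Theorem 8. In the algorithm and its proof, $\varepsilon$ denotes the rescaled parameter.

> **Algorithm 2.** Weights$(U)$
> 1. $B\gets$ an anchor set minimizing $M=\operatorname{cost}(U,B)$; if $M=0$, set $w\gets0$ and go to step 5
> 2. $R_3\gets N$ independent draws from $U$ with probabilities $r(\tau)/M$
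> 3. list the restrictions $g$ of $G_B$ to $(R_2\cup R_3)\cap T_B$
> 4. $w\gets$ a point of $K$ that minimizes $\max_g\big(\frac MN\sum_{\tau\in R_3}g(\tau)-\sum_sw(s)r(s)g(s)\big)$ up to an additive $\varepsilon M$
> 5. put the missing weight of each cell on its anchor and return $w$

**Theorem 9.** *Let $k,\ell,d$ be constant, and suppose the sample in Theorem 8 satisfies the conclusions of Lemmas 1 and 2. For every $U\subseteq T$, Algorithm 2 returns weights with the guarantee of Theorem 8 with probability at least $1-\delta$. Its running time is*
$$O\big(|U|\,(Nm^2\log m+N^k)\big)+(mN)^{O(kd\ell)}.$$

*Proof.* The ranges $\{g=1\}$ with $g\in G_B$ are closed under complement in $T_B$. Apply Theorem 5 to them with $a=\varepsilon/2$. By (III), except with probability $4e^{L-N\varepsilon^2/16}\le\delta$, every $g\in G_B$ satisfies
$$\Big|\frac MN\sum_{\tau\in R_3}g(\tau)-\sum_{\tau\in U\cap T_B}r(\tau)g(\tau)\Big|\le\varepsilon M.$$

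By Lemma 3, the minimum in step 4 is then at most $2\varepsilon M+2\varepsilon p\Delta$. For the returned $w$, the left side of (V) is therefore at most $4\varepsilon M+2\varepsilon p\Delta$ for every $h\in G_B$, and hence for every average of such functions. This is at most $14\varepsilon\max\{\operatorname{opt}(U),\eta\operatorname{opt}(T)\}$.

Step 1 computes all distances between $U$ and $S$ and tries $O(N^k)$ anchor sets. Step 3 takes time $(mN)^{O(kd\ell)}$ by Theorem 7. The polytope $K$ has at most $2k+1$ constraints besides non-negativity, so its vertices can be listed in time $N^{O(k)}$. Step 4 is thus a matrix game between these vertices and the listed functions, with payoffs in $[-2M,2M]$. Multiplicative weights solve it to accuracy $\varepsilon M$ in time polynomial in the size of the matrix and $1/\varepsilon$ [13]. ∎

## 4 Lower Bounds

All curves in this section lie on the first coordinate axis. For $x\in\{0,1\}^I$, the curve $\tau_x$ runs from $0$ to $10(I+1)$. For each $j$ with $x_j=0$, it turns back at $10j+1$ and turns forward again at $10j-1$.

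For $E\subseteq[I]$, the curve $\sigma_E$ has the same endpoints. For each $j\in E$, it turns back at $10j+2$ and forward at $10j-2$. The complexities of the two curves are at most $2I+2$ and $2|E|+2$.

**Lemma 5.** *Suppose $x$ has at least $\ell$ zeros. Then $d_F(\tau_x,\sigma)\ge1$ for all $\sigma\in\mathbb X^d_\ell$. If $E\ne\emptyset$ and $2|E|+2\le\ell$, then*
$$d_F(\tau_x,\sigma_E)=1+\max_{j\in E}x_j.$$

*Proof.* Suppose $d_F(\tau_x,\sigma)<1$. Then the first coordinate of $\sigma$ descends through $10j$ for each zero $j$, and it ascends between these descents. This requires at least $\ell$ edges, which proves the first claim.

For the second, cut both curves at the coordinates $10j\pm5$. Corresponding pieces are zigzags of half-widths $a\in\{0,1\}$ and $a'\in\{0,2\}$, where half-width zero means a straight piece. Matching their turning points costs $|a-a'|$, which gives the upper bound.

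The lower bound $1$ is the first claim. If $j\in E$ and the distance is below $2$, then $\tau_x$ must pass from above $10j$ to below $10j$. This forces $x_j=0$. ∎

The next lemma gives a family of functions against which no half of the ground set can represent all large subsets.

**Lemma 6.** *Let $V\ge1$ and $q\ge8$ be integers, and let $\theta\in(0,1/2]$. Put $s=\lfloor\log_4(q/2)\rfloor$ and $n_0=qsV$. There is a family $F$ of at most $74n_0^3\theta^{-2}e^{\theta^2V}$ functions $[n_0]\to\{0,1\}$ with the following property.*

*For every $S_0\subseteq[n_0]$ with $|S_0|\le n_0/2$, there are a set $U_0$ of size $n_0/q$, a convex combination $h$ of $F$, and $a\in[0,1]$ such that $h\le a$ on $S_0$ and $h\ge a+\theta/5$ on $U_0$.*

*Proof.* In one *round*, partition $[n_0]$ uniformly at random into $qV$ blocks of size $s$. Then draw
$$t=\lceil32(qV+1)\theta^{-2}e^{\theta^2V}\rceil\le37n_0\theta^{-2}e^{\theta^2V}$$
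independent uniform assignments $f_1,\dots,f_t$ of signs $\pm1$ to the blocks. Add the functions $(1+f_i)/2$, viewed as functions on $[n_0]$, to $F$.

Fix $S_0$. A block avoids $S_0$ with probability at least $(1/2-s/n_0)^s\ge4^{-s}\ge2/q$. The number of such blocks is at most $qV$ and has expectation at least $2V$. So it is at least $V$ with probability at least $1/q$.

In that case fix a set $W$ of $V$ such blocks, and define
$$\Lambda(f)=\prod_{z\in W}(1+\theta f(z))>0.$$
For a uniform sign assignment $f$ and any block $z$,
$$\mathrm E[\Lambda(f)]=1,\qquad\mathrm E[\Lambda(f)f(z)]=\theta\,\mathbb 1(z\in W),\qquad\mathrm E[\Lambda(f)^2]=(1+\theta^2)^V\le e^{\theta^2V}.$$
By Chebyshev's inequality and a union bound, with probability at least $1/2$ the averages of $\Lambda(f_i)$ and of all $\Lambda(f_i)f_i(z)$ over $i\in[t]$ are within $\theta/4$ of their expectations.

Let $h$ be the combination of the functions $(1+f_i)/2$ with weights proportional to $\Lambda(f_i)$. Its value on any block of $W$ exceeds its value on any other block by at least
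$$\frac12\cdot\frac{\theta/2}{1+\theta/4}\ge\frac\theta5.$$
Take $U_0=\bigcup W$, and let $a$ be the maximum of $h$ outside $U_0$.

One round thus succeeds for $S_0$ with probability at least $1/(2q)$. After $2qn_0$ independent rounds, the failure probability is at most $e^{-n_0}<2^{-n_0}$. A union bound over all $S_0$ completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 6 with
$$\theta=25\varepsilon,\qquad q=\lfloor1/(2\eta)\rfloor,\qquad V=\lfloor\ln m/(2\theta^2)\rfloor.$$
Add the two constant functions and the indicators of single points to $F$. This also makes the curves below distinct.

Let $\ell'=\lfloor(\ell-2)/2\rfloor$. We use one bit position for each pair $(j,f)\in[\ell']\times F$, and $\ell$ further positions. For $(i,j,y)\in[k]\times[\ell']\times[n_0]$, take the string with bit $f(y)$ at position $(j,f)$ for every $f\in F$, and zeros elsewhere. Let $\tau_{ijy}$ be its curve, shifted by $2i$ along the axis.

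These $n=k\ell'n_0$ curves form $T$. Since $e^{\theta^2V}\le\sqrt m$ and $n_0\le(\varepsilon\eta)^{-2}\ln m$, their complexity is $O(\ell(\varepsilon\eta)^{-8}\sqrt m\ln^3m)$. This is at most $m$ when $c$ is large enough.

For a choice $\mathbf f=(f_{ij})$ of members of $F$, let $C_{\mathbf f}$ consist of the $k$ curves $\sigma_{E_i}$ shifted by $2i$, where $E_i=\{(j,f_{ij}):j\in[\ell']\}$. Curves with different shifts have distance at least $2$, because their starting points do. Lemma 5 therefore gives
$$d_F(\tau_{ijy},C_{\mathbf f})=1+f_{ij}(y).$$
Choosing all $f_{ij}=0$, and using the first claim of Lemma 5, shows that $\operatorname{opt}(U)=|U|$ for every $U\subseteq T$.

Suppose $S$ is a hereditary $(\eta,\varepsilon)$-coreset with $|S|\le n/4$. Call a pair $(i,j)$ *thin* if $S$ contains at most $n_0/2$ of the curves $\tau_{ijy}$. At least half of the pairs are thin. For each thin pair, Lemma 6 provides $U_{ij}$, $h_{ij}$ and $a_{ij}$.

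Let $U$ consist of the curves $\tau_{ijy}$ with $(i,j)$ thin and $y\in U_{ij}$. Then $|U|\ge n/(2q)\ge\eta n$. By (I), the error of $w_U$ on every $C_{\mathbf f}$ is at most $2\varepsilon|U|$.

We compare two random choices, both equal to zero on the pairs that are not thin. In the first, $f_{ij}$ is drawn from the convex combination $h_{ij}$. In the second, $f_{ij}$ is the constant $1$ with probability $a_{ij}$ and the constant $0$ otherwise.

The expected cost of $U$ under the first choice exceeds that under the second by at least $\theta|U|/5=5\varepsilon|U|$. The expected weighted cost of $S$ under the first is at most that under the second, because $w_U\ge0$. Hence $5\varepsilon|U|\le4\varepsilon|U|$, a contradiction. It follows that
$$|S|>k\ell'qsV/4=\Omega\big(\varepsilon^{-2}\eta^{-1}\log(1/\eta)\,k\ell\log m\big).\qquad∎$$

The proof uses (I) only for a subset with $\operatorname{opt}(U)\ge\eta\operatorname{opt}(T)$. Dropping the guarantee for cheaper subsets therefore does not allow smaller sets.

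*Proof of Theorem 4.* Let $I=\lfloor m/2\rfloor-1-\ell$. Let $T$ consist of the $n=2^I$ curves of the strings $x\in\{0,1\}^I$, each padded with $\ell$ zeros. Suppose additive weights $w_x\in\mathbb R^S$ satisfy (I).

Define $a_x,a'_x\in\mathbb R^I$ by
$$a_x(j)=d_F(\tau_x,\sigma_{\{j\}})=1+x_j,\qquad a'_x(j)=\operatorname{cost}_{w_x}(S,\{\sigma_{\{j\}}\}).$$
All vectors $a'_x$ lie in one subspace of dimension at most $|S|$.

For each $j$, apply (I) to the set of curves with $a_x(j)>a'_x(j)$ and to its complement. This gives $\sum_x|a_x(j)-a'_x(j)|\le4\varepsilon n$. So at least half of the strings satisfy
$$\|a_x-a'_x\|_1\le8\varepsilon I\le I/16.$$

By Hoeffding's inequality, a Hamming ball of radius $I/4$ contains at most $2^Ie^{-I/8}$ strings. We can thus greedily choose at least $e^{I/8}/2$ of these strings at pairwise Hamming distance greater than $I/4$.

The $\ell_1$-balls of radius $I/16$ around their vectors $a'_x$ are disjoint, and they lie in the ball of radius $34I/16$ around the origin. Comparing volumes within the subspace gives $34^{|S|}\ge e^{I/8}/2$. Hence $|S|=\Omega(m)$. ∎

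## 5 Conclusion

We showed that the coresets of all substantial subsets of a set of curves can share a small support, and we determined its size up to a constant factor for long curves in fixed dimension. The weights are essential: they come from a linear program for the subset at hand, and no additive rule can replace it. We do not claim a faster clustering algorithm, since solving this program takes time $(mN)^{O(kd\ell)}$.

It remains open whether the weights can be found in time $f(k,\ell,d,\varepsilon,\eta)\cdot(nm)^{O(1)}$, and how the optimal size depends on $d$. Theorem 2 also concerns only sets of input curves. We do not know whether curves from outside the input can save the factor $\log(1/\eta)$.
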